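# How Much Can Local Averaging Help? Minimax Rates, up to Logarithms, for Non-Convex Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated learning, clients communicate often through local hubs and rarely through a global server. Upper bounds for particular algorithms cannot say how much the hubs are worth. We determine the smallest worst-case squared gradient norm that any randomized algorithm can attain on smooth non-convex problems of unrestricted dimension, up to a factor polylogarithmic in the numbers of clients and iterations. The result holds for every grouping, all averaging periods and every bound on the gradient variance, provided training lasts at least four global periods. It covers every heterogeneity assumption that confines the clients' gradients and curvatures to known symmetric convex sets and allows a common smooth term. The rate is one min–max formula, and it is attained with hubs that only average. For $N$ equal groups, the usual mean-square global divergence $\epsilon^2$ enters the optimal rate as $N\epsilon^2$. With exact gradients and given label distributions, the cost of a long global period is set by the distance from the population distribution to the linear span of a single group.

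## 1 Introduction

Federated learning (FL) trains a model on data that remain at the clients. In its hierarchical form, the clients of a group average at a nearby hub every $I$ iterations, and all clients average at a distant server every $G$ iterations. Wang, Wang, Chen and Ji [1] asked when this local averaging is beneficial, how large the gain is, and how the answer depends on the clients' data. They bounded the error of one algorithm, hierarchical federated SGD, in terms of a global and a local divergence.

A comparison of upper bounds cannot settle these questions, because a better algorithm might use the hubs quite differently. Each group sees an imperfect version of the objective. The groups might take turns or work in parallel so that their errors cancel. We therefore ask: *for a given network and given data heterogeneity, what is the best rate of any algorithm?* Our contributions are as follows.

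- We give a formula for the minimax rate on smooth non-convex problems under Assumption 1 (Theorem 1). It is tight up to polylogarithmic factors when the dimension is unrestricted and the number of iterations satisfies $T\ge 4G$. It also holds for networks with arbitrary metric delays.
- We evaluate the formula under the assumptions of [1] with equal groups (Corollary 1), under mean-square Hessian dissimilarity (Corollary 2), and for arbitrary label distributions with exact gradients (Corollary 3).
- The lower bound rests on a new construction: a smooth *lock* that opens only after each of $n$ keys has been used, although its range and smoothness are only polylogarithmic in $n$. It shows that the imperfect views of many groups cannot be combined to gain more than logarithmic factors.

## 2 Related Work

Hierarchical FL was analyzed in [1, 2], and Fang et al. [3] added gradient corrections at both levels. These works prove upper bounds for specific methods.

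For a single level, communication lower bounds are known for convex problems [4, 5]. Patel et al. [6] treat non-convex problems with first- and second-order heterogeneity, for zero-respecting algorithms. The closest result to ours is by Tyurin and Richtárik [7]. They obtain optimal or near-optimal time complexities on arbitrary networks in two extreme cases, identical clients and unrelated clients. The minimum over one leading client already appears in their result for identical clients. Tyurin [8] studies similarity assumptions for workers of unequal speeds, which we do not consider.

Our algorithm combines two known ideas: correcting a local surrogate by a stale gradient [9, 10], and nesting such corrections [3, 11]. Our lower bound uses the chains, random rotations and bounded query maps of Carmon et al. [12], and the Bernoulli oracles of Arjevani et al. [13]. Peng et al. [14] spread a hidden direction over all components of a finite sum. Our lock instead has to stop a party that lacks just one key, as in the number-on-the-forehead model [15]. Its majority layers are borrowed from fault-tolerant circuits [16].

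To our knowledge, no earlier characterization covers general heterogeneity between the two extremes. Section 3 describes the model and the algorithm, Section 4 states the results, and Section 5 discusses communication cost. Section 6 concludes. All proofs are in the appendix.

## 3 Hierarchical Federated Learning and Multi-Scale Reweighted SGD

There are $n$ clients, partitioned into groups $\mathcal V_1,\dots,\mathcal V_N$. The objective is

$$f(w)=\frac1n\sum_{j=1}^nF_j(w),\qquad w\in\mathbb R^d .$$

For groups of equal size this is the objective of [1]. In each of $T$ iterations, every client queries one stochastic gradient of its own $F_j$ at a point of its choice. We consider two communication models.

- **Hierarchy.** The clients of $\mathcal V_i$ communicate after every iteration divisible by $I_i$. All clients communicate after every iteration divisible by $G$, a common multiple of the $I_i$.
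- **Delay network.** Integers $\tau(j,k)\in[1,G]$ are symmetric, satisfy the triangle inequality, and have $\tau(j,j)=1$. The query of client $j$ in iteration $t$ may depend on the answers received by client $k$ up to iteration $t-\tau(j,k)$.

An algorithm may send arbitrary messages, use shared randomness, and output any function of all the answers. For a hierarchy, we set $\tau(j,j)=1$, $\tau(j,k)=I_i$ for distinct clients of $\mathcal V_i$, and $\tau(j,k)=G$ across groups. In both models,

$$V_t(j)=\{k:\tau(j,k)\le t\}$$

is the set of clients that $j$ can consult on the time scale $t$. In a hierarchy it grows from $\{j\}$ to the group of $j$, and then to all clients.

The following method approximates $f$ on each time scale by a weighted sum over these clients. The weights may be negative.

**Algorithm 1 (multi-scale reweighted SGD).** Let $J=\lfloor\log_2T\rfloor+1$. The inputs are a leader $j$, a step size $\gamma$, and vectors $u^0,\dots,u^{J-1}\in\mathbb R^n$, with $u^l$ supported on $V_{2^l}(j)$. Put $u^{-1}=0$, $u^J=\mathbf 1/n$ and $f^l=\sum_k(u^l_k-u^{l-1}_k)F_k$, so that $f=f^0+\dots+f^J$.

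1. Every client averages $\lceil T/4\rceil$ stochastic gradients at $w^0=0$. After $G$ more iterations, the leader has an initial estimate of every $\nabla f^l$.
2. The remaining iterations form *steps* of $J$ iterations each. A client thus has one query per step for each scale $l<J$.
3. At scale $l<J$, steps form *epochs* of $2^l$ steps. The leader's model at the start of each epoch is sent to $V_{2^l}(j)$ during that epoch. These clients sample gradients at it during the next epoch. The weighted average returns during the third epoch and is the estimate of $\nabla f^l$ during the fourth. The estimate of $\nabla f^J$ is never refreshed.
4. In step $s$, the leader adds its $J+1$ current estimates to get $g^s$, and sets $w^{s+1}=w^s-\gamma g^s$. The output is a uniformly random iterate.

In a hierarchy, each transfer uses the next scheduled exchange. Hubs and server only need to average. Clients apply their own weights, and a broadcast is an average to which only the leader contributes.

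## 4 Convergence Analysis

We first state the assumptions and the general rate. We then evaluate the rate for divergence bounds and for given data distributions.

### 4.1 Assumptions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Fix $L,\Delta>0$ and $\sigma\ge0$. Fix also closed, convex, origin-symmetric sets $\mathcal A,\mathcal B\subseteq\mathbb R^n$ with

$$\mathbb R\mathbf 1\subseteq\mathcal A,\qquad L\mathbf 1\in\mathcal B\subseteq[-L,L]^n .$$

All of these are known to the algorithm.

**Assumption 1.** The following hold for all $w,w'$ and all unit vectors $e$.

a) **Gradient heterogeneity:** $\big(\langle\nabla F_j(w),e\rangle\big)_{j}\in\mathcal A$.

b) **Curvature heterogeneity:** $\big(\langle\nabla F_j(w)-\nabla F_j(w'),e\rangle\big)_{j}\in\|w-w'\|\,\mathcal B$.

c) **Bounded variance:** each query returns an unbiased gradient with variance at most $\sigma^2$, using fresh independent randomness.

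d) **Initial gap:** $f(0)-\inf f\le\Delta$.

Every $F_j$ is then $L$-smooth. Identical clients correspond to $\mathcal A=\mathbb R\mathbf 1$, and unrelated clients to $\mathcal A=\mathbb R^n$ and $\mathcal B=[-L,L]^n$.

Write $\|a\|_{\mathcal A}=\sup_{v\in\mathcal A}\langle a,v\rangle\in[0,\infty]$, and define $\|b\|_{\mathcal B}$ likewise. Parts a) and b) say that $\sum_ja_jF_j$ is $\|a\|_{\mathcal A}$-Lipschitz and that $\sum_jb_jF_j$ is $\|b\|_{\mathcal B}$-smooth.

The *minimax error* of a class of problems is

$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems on }\mathbb R^d}\ \mathbb E\|\nabla f(\hat w)\|^2 ,$$

where $\hat w$ is the output. Throughout, $c,C>0$ are absolute constants and

$$\kappa=L\Delta/T .$$

### 4.2 The Minimax Rate for a Fixed Client Grouping

For a client $j$ and an integer $t\ge1$, define

$$\Phi_j(t)=\inf\Big\{\frac{\sigma^2\|u\|_2^2}{t}+\|a\|_{\mathcal A}^2+\frac{t\Delta}{T}\|b\|_{\mathcal B}\ :\ u+a+b=\frac{\mathbf 1}{n},\ \ \operatorname{supp}u\subseteq V_t(j)\Big\}. \tag{1}$$

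**Theorem 1.** Consider any hierarchy or delay network with $T\ge4G$, and the problems satisfying Assumption 1. Let

$$\Phi=\kappa+\min_{j}\ \max_{1\le t\le T}\ \Phi_j(t).$$

Then

$$\frac{c\,\Phi}{\log^8(nT)}\ \le\ \mathcal E\ \le\ C\,\Phi\log^2T. \tag{2}$$

The upper bound is attained by Algorithm 1, or by returning $w^0$ when $\Phi\ge L\Delta/2$.

Formula (1) splits the objective into three parts. The part $u$ is sampled afresh within $t$ iterations, at the price of noise. The part $a$ has a small gradient and is treated as bias. The part $b$ has a slowly varying gradient, and a stale estimate of it is used. A leader is limited by its worst time scale, and the best leader determines the rate.

The main difficulty is the minimum over $j$. Convex duality gives, for each client, an obstacle that its neighborhood can hardly see, but other clients may see that obstacle well. Placing the $n$ obstacles one after another loses a factor $n$. The lock in Appendix B.2 imposes all of them at polylogarithmic cost.

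Below, $\mathcal E\simeq X$ means that (2) holds with $X$ in place of $\Phi$. We always assume $T\ge4G$.

**Corollary 1 (the assumptions of [1]).** Consider $N\ge2$ groups of size $K\ge2$, with local period $I$ and group averages $f_i$. Consider the problems with $L$-smooth $F_j$ that satisfy Assumption 1c, 1d and, for all $w$ and $i$,

$$\frac1N\sum_{i'}\|\nabla f_{i'}(w)-\nabla f(w)\|^2\le\epsilon^2,\qquad \frac1K\sum_{j\in\mathcal V_i}\|\nabla F_j(w)-\nabla f_i(w)\|^2\le\epsilon_{\rm loc}^2 .$$

Then

$$\mathcal E\simeq\kappa+\min\Big\{I\kappa,\ \sigma\sqrt\kappa+K\epsilon_{\rm loc}^2\Big\}+\min\Big\{G\kappa,\ \sigma\sqrt{\tfrac\kappa K}+N\epsilon^2\Big\}+\min\Big\{T\kappa,\ \sigma\sqrt{\tfrac\kappa n}\Big\}. \tag{3}$$

**Remark.** One might expect $\epsilon^2$ in place of $N\epsilon^2$, since at any fixed point a random group has mean squared bias at most $\epsilon^2$. However, the objective can concentrate the whole divergence on whichever group is currently making progress. By (3), no algorithm avoids this.

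**Corollary 2 (a single level).** Let $n\ge2$ clients communicate only every $G$ iterations. Consider the problems with $L$-smooth $F_j$ that satisfy Assumption 1c, 1d and

$$\frac1n\sum_j\|\nabla(F_j-f)(w)-\nabla(F_j-f)(w')\|^2\le\delta^2\|w-w'\|^2\qquad\text{for all }w,w'.$$

Then

$$\mathcal E\simeq\kappa+\frac{G\Delta}{T}\min\{L,\sqrt n\,\delta\}+\min\{G\kappa,\sigma\sqrt\kappa\}+\min\Big\{T\kappa,\sigma\sqrt{\tfrac\kappa n}\Big\}.$$

The guarantees of [10] use the mean-square dissimilarity for convex problems and the largest dissimilarity for non-convex ones. Corollary 2 shows that, for non-convex problems, the factor $\sqrt n$ between the two cannot be removed.

### 4.3 Given Data Distributions and Random Grouping

Suppose there are $M$ labels, or any other types of data, and client $j$ has a known distribution $\mathcal D_j$ over them. Let $F_j=\sum_y\mathcal D_j(y)\ell_y$, where the losses $\ell_y$ are arbitrary $L$-smooth functions. For a set $V$ of clients, define

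$$\operatorname{dist}(V)=\min_{u\in\mathbb R^V}\Big\|\frac1n\sum_{j=1}^n\mathcal D_j-\sum_{j\in V}u_j\mathcal D_j\Big\|_1 .$$

**Corollary 3.** For these problems, with exact gradients and initial gap at most $\Delta$, every hierarchy satisfies

$$\mathcal E\simeq\kappa\cdot\min_{i,\ j\in\mathcal V_i}\big[1+I_i\operatorname{dist}(\{j\})+G\operatorname{dist}(\mathcal V_i)\big]. \tag{4}$$

If the clients are split uniformly at random into groups of size $K<n$, then $\mathbb E\operatorname{dist}(\mathcal V_1)\le M/(K+1)$.

## 5 Consequences for Reducing Communication Cost

**More local averaging.** In (3), only the second term depends on $I$, and only the third depends on $G$. The choice $I=G$ corresponds to no local averaging. Lowering $I$ can remove the single-client noise and the local divergence, but it cannot offset the third term. In particular, if $\sigma\sqrt{\kappa/K}+N\epsilon^2\ge G\kappa$, local averaging improves the minimax error by at most logarithmic factors.

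**Choosing the groups.** Wang et al. [1] recommend making every group resemble the population. By (4), with exact gradients it suffices that *one* group *spans* the population distribution. Some set of at most $M$ clients always does. With noisy gradients, the first term of (1) gives the price of the large weights that this may require.

## 6 Conclusion

We have characterized, up to polylogarithmic factors, the minimax rate of smooth non-convex hierarchical FL under Assumption 1 with $T\ge4G$. The characterization has three limitations. The hard problems have very large dimension, so faster rates may hold in a fixed dimension. The algorithm needs to know the heterogeneity sets. The noise is only assumed to have bounded variance, and stronger assumptions on it may allow faster rates.

# Appendix

We use one elementary estimate repeatedly. A decomposition of finite cost in (1) has $\sum_ka_k=0$, because $\mathbb R\mathbf 1\subseteq\mathcal A$. Hence $\sum_ku_k\ge\frac12$ or $\sum_kb_k\ge\frac12$. Also, $b=\mathbf 1/n$ with $u=a=0$ is admissible, and $\|\mathbf 1/n\|_{\mathcal B}=L$. Therefore

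$$\min\Big\{\frac{t\kappa}2,\ \frac{\sigma^2}{4t|V_t(j)|}\Big\}\le\Phi_j(t)\le t\kappa. \tag{5}$$

## A Proof of the Upper Bound in Theorem 1

Let $j$ attain the minimum in $\Phi$. If $\Phi\ge L\Delta/2$, then $\|\nabla f(0)\|^2\le2L\Delta\le4\Phi$. Otherwise, (5) at $t=T$ gives $\sigma^2/n\le4T\Phi$, which we now assume.

For $0\le l<J$ we have $\Phi_j(2^l)<\Phi$. We can therefore write $\mathbf 1/n=u^l+a^l+b^l$, with $u^l$ supported on $V_{2^l}(j)$ and

$$\sigma^2\|u^l\|^2\le2^l\Phi,\qquad\|a^l\|_{\mathcal A}\le\sqrt\Phi,\qquad\|b^l\|_{\mathcal B}\le\frac{\Phi T}{2^l\Delta}.$$

Set $b^{-1}=\mathbf 1/n$ and $a^{-1}=a^J=b^J=0$. Since $\Phi\ge\kappa$, the last two bounds also hold for $l=-1$ and $l=J$. Run Algorithm 1 with

$$\gamma=\frac{\Delta}{24(J+1)\Phi T},\qquad\text{so that }\gamma L\le\tfrac12 .$$

At least $T/4$ iterations remain after the initial phase. The iterates $w^0,\dots,w^{T_1}$ and estimates $g^0,\dots,g^{T_1}$ are thus defined for some $T_1$ with $T_1+1\ge T/(4J)$. For a random sequence $Y$, put

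$$|Y|_*^2=\frac1{T_1+1}\sum_{s=0}^{T_1}\mathbb E\|Y^s\|^2 .$$

Since $u^l-u^{l-1}=(a^{l-1}-a^l)+(b^{l-1}-b^l)$, the error in the estimate of $\nabla f^l(w^s)$ has three parts.

- *Noise.* For $l<J$, each client contributes at least $2^l/4$ samples, and $\sigma\|u^l-u^{l-1}\|\le2\sqrt{2^l\Phi}$. For $l=J$, there are at least $T/4$ samples, and $\sigma\|u^J-u^{J-1}\|\le3\sqrt{T\Phi}$. In both cases the root mean square noise is at most $6\sqrt\Phi$.
- *Change in the $a$-part.* This is at most $2\|a^{l-1}-a^l\|_{\mathcal A}\le4\sqrt\Phi$.
- *Change in the $b$-part.* This part is $3\Phi T/(2^l\Delta)$-smooth, and the sampled point is at most $4\cdot2^l$ steps old. Its change has $|\cdot|_*$-norm at most $12\gamma\Phi T|g|_*/\Delta$.

Summing over $l$, the error $e^s=g^s-\nabla f(w^s)$ satisfies $|e|_*\le10(J+1)\sqrt\Phi+\frac12|g|_*$. Hence

$$|e|_*^2\le200(J+1)^2\Phi+\tfrac12|g|_*^2 .$$

By smoothness,

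$$f(w^s-\gamma g^s)\le f(w^s)-\tfrac\gamma2\|\nabla f(w^s)\|^2+\tfrac\gamma2\|e^s\|^2-\tfrac\gamma2(1-\gamma L)\|g^s\|^2 .$$

Summing over $s$ and taking expectations gives

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2\Delta}{\gamma(T_1+1)}+200(J+1)^2\Phi\le392(J+1)^2\Phi .\qquad\blacksquare$$

## B Proof of the Lower Bound in Theorem 1

It suffices to treat delay networks. An algorithm for a hierarchy can be run on the associated delay network in $3T$ iterations: each group waits $I_i$ iterations after each local period, and everyone waits $G$ more after each global period. Replacing $T$ by $3T$ decreases $\Phi$ by at most a factor $3$.

Put $\Phi_*=\min_j\max_t\Phi_j(t)$. We prove the lower bound separately for $\Phi_*$ and for $\kappa$. For the former we may assume $\Phi_*>0$.

### B.1 Dual Vectors

**Lemma 1.** For every client $k$ there are an integer $t_k\in[1,T]$ and a vector $v^k\in\mathbb R^n$ with mean $1$ such that $\Phi_*\le t_k\kappa$ and

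$$\frac{\sqrt{\Phi_*}}2\,v^k\in\mathcal A,\qquad\frac{\Phi_*T}{4t_k\Delta}\,v^k\in\mathcal B,\qquad\Phi_*t_k\sum_{j\in V_{t_k}(k)}(v^k_j)^2\le4\sigma^2 .$$

*Proof.* Choose $t_k$ with $\Phi_k(t_k)\ge\Phi_*$. By (5), $\Phi_*\le t_k\kappa$. Consider the set of all $u+a+b$ with $u$ supported on $V_{t_k}(k)$ and each of the three terms in (1) at most $\Phi_*/4$. It is convex, has $0$ in its interior, and does not contain $\mathbf 1/n$. By separation, there is $v^k$ with $\langle\mathbf 1/n,v^k\rangle=1$ and $\langle\cdot,v^k\rangle\le1$ on this set. Varying $a$, $b$ and $u$ one at a time gives the three claims, the first two by the bipolar theorem. ∎

### B.2 A Lock with $n$ Keys

Let $m=\log_2(2n)$. We write $x_+$ for the coordinatewise positive part, and use the following scalar functions.

- $\psi$ is infinitely differentiable and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Since $1-\psi\ge0$ has bounded second derivative, $(\psi')^2\le C(1-\psi)$.
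- For $\Lambda\ge2$, $\Theta_\Lambda(y)=\int_0^y\psi(2t)\,(1-\psi(t-\Lambda+1))\,dt$. This function is nondecreasing and $C$-smooth. It vanishes for $y\le\frac12$, has slope $1$ on $[1,\Lambda]$, and is constant beyond $\Lambda+1$.
- $\varphi(y)=\min\{4,(-y)_+\}$, applied coordinatewise to vectors.

**Lemma 2.** There are a dimension $p$, functions $H_0,\dots,H_n$ on $\mathbb R^p$, an output coordinate $o$, and sets of coordinates $Z_1,\dots,Z_n$, each containing $o$, with the following properties.

(a) If all $|\lambda_k|\le1$, then $\sum_k\lambda_kH_k$ is bounded by $Cm^2$, is $Cm^2$-Lipschitz, and is $Cm^2$-smooth.

(b) On the set where all coordinates in $Z_i$ are negative, no $H_k$ with $k\ne i$ depends on these coordinates.

(c) Let $H=\sum_kH_k$. Let $\mathsf F(x)$ be the restriction of $(\nabla H(x)+\varphi(x))_+$ to the coordinates at which $x$ is at most $2$. If $x_o\le2$, then $\|\mathsf F(x)\|\ge\frac14$.

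We think of $H_k$, for $k\ge1$, as the $k$-th key. A majority circuit will certify that a constant fraction of the keys has been used, and its coordinates will record which ones. The test is then repeated on the remaining keys.

*Proof.* **Step 1: the circuit.** Given $2^l$ inputs, form layers of $2^l,2^{l-1},\dots,1$ gates. The first layer consists of the inputs.

By [17], for every $k$ there is a $144$-regular bipartite multigraph on $k+k$ vertices whose nontrivial singular values are at most $2\sqrt{143}<144/6$. We connect a layer of size $k$ to the next by this graph, merging its upper vertices in pairs. Each lower gate then has $144$ outgoing wires, and each upper gate has $288$ incoming wires. A non-input gate *fires* if at least $144$ of its incoming wires come from firing gates.

Suppose a fraction $\theta$ of a layer fires. Over the gates of the next layer, the fraction of firing wires has mean $\theta$ and variance at most $\theta(1-\theta)/36\le1/144$. By Chebyshev's inequality, the fraction $\theta'$ of the next layer that fires satisfies

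$$\theta\le\tfrac14\ \Rightarrow\ \theta'\le\tfrac19,\qquad\qquad\theta\ge\tfrac34\ \Rightarrow\ \theta'\ge\tfrac89. \tag{6}$$

An input gate has one *label*, whose *witness set* consists of that input. A label of any other gate is a choice of $144$ incoming wires, together with a label of the source of each chosen wire. Its witness set is the union of the witness sets of those labels.

If exactly the inputs in the witness set of a label fire, the gate carrying that label fires. By (6), every label of the top gate therefore has more than a quarter of the inputs in its witness set.

**Step 2: the tree.** Each node $\nu$ of a rooted tree has a *waiting set* $W_\nu\subseteq[n]$ and its own circuit. The root has waiting set $[n]$.

If $W_\nu\neq\emptyset$, the inputs of the circuit are indexed by a subset of $W_\nu$ whose size is a power of two larger than $|W_\nu|/2$. If $W_\nu=\emptyset$, there is one dummy input with index $0$. The children of $\nu$ correspond to the labels of its top gate. The waiting set of a child is $W_\nu$ minus the witness set of its label.

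Waiting sets shrink by at least a factor $7/8$ at each depth. We stop at depth $m'=\lceil8\ln n\rceil+1$, where all of them are empty. The leaves have no circuits.

**Step 3: the functions.** Let $q(a,y)=a^2\arctan(y/a)$ for $a>0$, and $q(a,y)=0$ for $a\le0$. Differentiation shows that $|q|\le Ca_+^2$, that $\|\nabla q\|\le Ca_+$, and that the second derivatives are bounded on $a>0$. So $q$ is $C$-smooth on $\mathbb R^2$. For $a>0$,

$$0\le a-\partial_yq(a,y)=\frac{ay^2}{a^2+y^2}\le\min\{a,|y|/2\}.$$

For vectors, put $Q(\zeta,y)=\sum_\iota q(\zeta_\iota,y_\iota)$. If the entries of $\zeta$ lie in $[0,4]$, the last display gives $\zeta\le\nabla_yQ+\varphi(y)+y_+/2$ coordinatewise. Hence

$$\nabla_yQ(\zeta,y)+\varphi(y)\ge0,\qquad\|\nabla_yQ(\zeta,y)+\varphi(y)\|\ge\|\zeta\|-\|y_+\|/2. \tag{7}$$

We divide the coordinates into *registers*. A register $y$ has a *scale* $s\in[0,1]$, a *drive* $\zeta\ge0$ and a constant *gain* $A$. Its scale and drive are functions of earlier registers. It contributes to $H$ the term

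$$A\,s^2\,\Theta_2(\|y_+\|/s)+Q(\zeta,y). \tag{8}$$

Later registers depend on $y$ only through its *reading*

$$\rho(y)=\psi(\|y_+\|/s)\,\frac{y_+}{\|y_+\|}.$$

The reading is zero if $y_+=0$, and both (8) and the reading are zero if $s=0$. A register with $s>0$ is *on* if $\|y_+\|\ge2s$. Its reading is then a unit vector. There are three kinds of registers.

1. For $1\le l\le m'$, the *depth register* $y_l$ has one coordinate per node of depth $l$, scale $1$ and gain $A_2$. Denote the entries of its reading by $z_\nu$, and set $z_{\rm root}=1$. Its drive on the children of a node $\nu$ is $4z_\nu$ times the reading of the top gate of $\nu$.
2. Each gate of each node $\nu$ has a *gate register*, with one coordinate per label and gain $A_1$. Its scale is $s=z_\nu/\sqrt k$, where $k$ is the size of its layer. An input gate has drive $2s$. Any other gate has drive
$$2s\bigoplus_{E}\ \bigotimes_{e\in E}\rho(y_{\text{source of }e}),$$
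where $E$ ranges over the sets of $144$ incoming wires.
3. The *output register* is the single coordinate $x_o$. It has scale $1$, gain $0$ and drive $2\psi(\|(y_{m'})_+\|)$.

All drives have entries in $[0,4]$. For $k\ge1$, let $H_k$ be the sum of the terms (8) of all input gates with index $k$. Let $H_0$ be the sum of the remaining terms.

**Step 4: proof of (a), and choice of the gains.** First replace every occurrence of $x_+$ in the definitions by an independent vector $x'$.

For $s>0$ and $i=0,1,2$, the $i$-th derivatives in $(s,y')$ of $\psi(\|y'\|/s)\,y'/\|y'\|$ and of $\Theta_2(\|y'\|/s)$ have norm at most $Cs^{-i}$. The drive of a gate involves a bounded number of such factors. Its $i$-th derivatives therefore have norm at most $Cs^{1-i}$.

Combine this with the bounds on $q$. As a function of $s$ and the registers involved, the term of a gate has value at most $Cs^2$ and gradient at most $Cs$, and it is $C$-smooth. Its extension by zero to $s\le0$ is therefore $C$-smooth too. The same holds, with $s=z_\nu$, for the part of $Q$ that drives the children of $\nu$.

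Each gate register is read by a bounded number of drives. The gradient that it receives through its reading is thus at most $C_1s$, where $s$ is its scale and $C_1$ does not depend on the gains. Set $A_1=C_1+1$.

The squared scales of the gates of $\nu$ sum to at most $mz_\nu^2$. Moreover, $\sum_\nu z_\nu^2\le1$ at each depth. Consider all terms belonging to the nodes of one depth, with coefficients in $[-1,1]$. Their sum has value, Lipschitz constant and smoothness constant at most $Cm$. In particular, the gradient that a depth register receives through its reading is at most $C_2m$. Set $A_2=C_2m+1$. Summing over the $m'\le Cm$ depths gives the bounds $Cm^2$ for the resulting function $\Xi(x,x')$.

It remains to substitute $x'=x_+$. If $x'\ge0$ and $x'_\iota=0$, then $\partial\Xi/\partial x'_\iota=0$, for the following reason. The norms have zero partial derivative there. Apart from the norms, $x'_\iota$ enters only as a factor of drive entries or of some $z_\nu$. These then vanish, and so do the gradients of the corresponding terms.

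Consequently, at points with no zero coordinate, the gradient of $\Xi(x,x_+)$ equals $(\nabla_x\Xi+\nabla_{x'}\Xi)(x,x_+)$. This expression is $Cm^2$-Lipschitz in $x$, so by continuity it is the gradient everywhere. This proves (a).

**Step 5: proof of (b).** Let $Z_i$ consist of:

- the output coordinate;
- for each node with $i\notin W_\nu$, its coordinate in the depth register and all its gate coordinates;
- for each other node, the labels whose witness set contains $i$.

Suppose all these coordinates are negative. They do not affect $x_+$, so a coordinate $\iota\in Z_i$ can enter only through $q(\zeta_\iota,x_\iota)$. We check that $\zeta_\iota=0$ unless $\iota$ is an input gate with index $i$.

A node with $i\notin W_\nu$ has $z_\nu=0$, so its gates and children have no drive. A non-input label whose witness set contains $i$ has a factor with the same property, and the reading of that factor is zero. If $i$ is in the waiting set of a parent but not of its child, the child's label has $i$ in its witness set, so the child has no drive. Finally, all coordinates of $y_{m'}$ are in $Z_i$, so the output has no drive. The excluded terms all belong to $H_i$, which proves (b).

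**Step 6: proof of (c).** We first show:

(∗) *If a gate or depth register $y$ has scale $s>0$, has drive of norm at least $2s$, and is not on, then $\mathsf F$ has norm at least $s$ on $y$.*

All coordinates of $y$ are below $2$. On $y$, the vector $\nabla H+\varphi$ is the sum of the nonnegative vector in (7), the nonnegative gradient of the gain term, and the gradient received through the reading. If $\|y_+\|\le s$, the last of these vanishes, and (7) gives norm at least $3s/2$. If $s<\|y_+\|<2s$, the gain term has gradient of norm $As$, while the last vector has norm at most $(A-1)s$. This proves (∗).

Now suppose $\|\mathsf F(x)\|<\frac14$. We show by induction that all depth registers are on. Assume $\sum_\nu z_\nu^2=1$ at depth $l<m'$, which is true at the root.

For a node with $z_\nu>0$, call a gate *faulty* if $\mathsf F$ has norm at least $s$ on its register. Call the node *bad* if more than $\frac18$ of some layer is faulty. A bad node contributes at least $z_\nu^2/8$ to $\|\mathsf F\|^2$. So the bad nodes have $\sum z_\nu^2\le\frac12$.

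Consider any other node with $z_\nu>0$. By (∗), at least $\frac78$ of its inputs are on. If at least $\frac34$ of a layer is on, then by (6) at least $\frac89$ of the next layer has drive of norm at least $2s$. By (∗), at least $\frac89-\frac18>\frac34$ of that layer is on. Hence the top gate is on.

The drive of $y_{l+1}$ therefore has norm at least $4/\sqrt2>2$, and (∗) shows that $y_{l+1}$ is on. This completes the induction. The output now has drive $2$. Since $x_o\le2$, (7) gives $\mathsf F_o\ge1$, a contradiction. ∎

### B.3 A Chain of Locks on Many Scales

We use $B$ blocks $x_1,\dots,x_B\in\mathbb R^p$, and write $o_r$ for the output coordinate of block $r$.

**Lemma 3.** Let $P_1,\dots,P_n$ be powers of two, let $J'=\log_2(2B)$, and let $\Gamma=Cm^2J'$ with $C$ large enough. There are $\eta,\mu,\varrho>0$ and functions $h_0,\dots,h_n$ on $\mathbb R^{pB}$ with the following properties. For any $d$ and any $U\in\mathbb R^{d\times pB}$ with orthonormal columns, put

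$$X(w)=\big(1-\psi(\|w\|/\varrho)\big)U^\top w-\eta\mathbf 1,$$

$$\hat h_0=h_0\circ X+\tfrac\mu2\|w\|^2,\qquad\hat h_k=h_k\circ X\ \ (k\ge1),\qquad\hat h=\sum_{k\ge0}\hat h_k .$$

(a) $\hat h_0$ is $\Gamma$-smooth. The sum $\sum_{k\ge1}\lambda_k\hat h_k$ is $\Gamma$-Lipschitz if all $|\lambda_k|\le1$, and $\Gamma$-smooth if all $|\lambda_k|\le P_k$.

(b) $\hat h(0)-\inf\hat h\le\Gamma BJ'$.

(c) $\|\nabla\hat h(w)\|\ge\frac18$ whenever the coordinate $o_B$ of $X(w)$ is negative.

(d) Call a coordinate *idle* if it lies in $(-2\eta,0)$. Where $o_r$ and all later blocks are idle, no $h_k$ depends on the later blocks. If moreover $P_i$ divides $r$ and the coordinates $Z_i$ of block $r$ are idle, then no $h_k$ with $k\ne i$ depends on them.

*Proof.* Let $\ell_r$ be the largest power of two dividing $r$, and let $\psi_r=\psi(o_r/\ell_r)$. Define

$$\omega_r=(1-\psi_r)\prod_{r'<r,\ \ell_{r'}=\ell_r}\psi_{r'},\qquad R_{r,k}=\omega_r\,\psi(o_{r-1}/\ell_r)\,\ell_rH_k(x_r/\ell_r).$$

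The middle factor of $R_{r,k}$ is omitted for $r=1$. We claim that, for some $\Gamma_0\le Cm^2J'$,

$$\sum_{r,k}\lambda_{r,k}R_{r,k}\ \text{ is $\Gamma_0$-Lipschitz if all }|\lambda_{r,k}|\le1,\ \text{ and $\Gamma_0$-smooth if all }|\lambda_{r,k}|\le\ell_r. \tag{9}$$

There are at most $J'$ values of $\ell_r$. Fix one, consider only the blocks with this value, and rescale it to $1$. Then $\omega_r$ is the probability that $r$ is the first failure in independent trials with success probabilities $\psi_r$. In particular, $\sum_r\omega_r\le1$.

Take any numbers $|\theta_r|\le1$. The function $\sum_r\theta_r\omega_r$ is multilinear in the $\psi_r$. Its derivative in $\psi_r$ is at most $2\prod_{r''<r}\psi_{r''}$ in absolute value. For $r'<r$, its mixed derivative in $\psi_{r'},\psi_r$ is at most $2\prod_{r''<r,\,r''\ne r'}\psi_{r''}$.

Now differentiate in the $o_r$ and use $(\psi')^2\le C(1-\psi)$. The squared norm of the gradient is at most

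$$C\sum_r\Pr[r\text{ is the first failure}]\le C.$$

The squared off-diagonal entries of the Hessian sum to at most

$$C\sum_{r'<r}\Pr[r',r\text{ are the first two failures}]\le C.$$

The diagonal entries are at most $C$. These bounds hold for all choices of the $\theta_r$, so the product rule and Lemma 2(a) give (9).

Put $\Lambda_r=2\max\{\ell_r,\ell_{r+1}\}$. Let $\chi\ge0$ vanish on $[-2\eta,\infty)$ and satisfy $\chi'(y)=-\varphi(y+2\eta)$. Define

$$h=-\sum_{r,k}R_{r,k}-(\Gamma_0+1)\sum_r\Theta_{\Lambda_r}(o_r)+\sum_{r,\iota}\chi(x_{r,\iota}),$$

$$h_k=-\sum_{r:\ P_k\mid r}R_{r,k}\quad(k\ge1),\qquad h_0=h-\sum_{k\ge1}h_k .$$

*Part (d).* An idle $o_{r-1}$ makes $R_{r,k}$ vanish. The functions $\psi$, $\Theta_\Lambda$ and $\chi$ vanish at idle coordinates. The rest is Lemma 2(b).

*Part (a).* If $P_k\mid r$ then $P_k\le\ell_r$, so (9) gives the stated bounds for the $h_k$. The map $X$ has first derivative at most $C$ and second derivative at most $C/\varrho$. All $h_k$ are globally Lipschitz. The bounds therefore carry over, up to a constant factor, when $\varrho$ is large and $\mu\le1$.

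*Part (b).* The first two sums in $h$ are bounded by $C\Gamma_0\sum_{r\le B+1}\ell_r\le C\Gamma_0BJ'$. The other terms of $\hat h$ are nonnegative and vanish at $w=0$.

*Part (c).* Let $x=X(w)$, and let $r$ be the first index with $o_r<\Lambda_r$. If $o_r\ge1$, then (9) gives $-\partial h/\partial o_r\ge1$.

If $o_r<1$, then near $x$, as a function of $x_r$, we have $R_{r,k}=\ell_rH_k(x_r/\ell_r)$. Every other $R_{r',k}$ that involves $o_r$ vanishes near $x$. Hence, coordinatewise,

$$-\nabla_{x_r}h\ge\nabla H(x_r/\ell_r)+\varphi(x_r/\ell_r)-2\eta\mathbf 1,$$

and Lemma 2(c) applies. In both cases, $(-\nabla h)_+$ has norm at least $\frac14-2\eta\sqrt p$ on the coordinates of block $r$ that are at most $2(B+1)$.

If $\|w\|<\varrho$, then $U^\top\nabla\hat h(w)=\nabla h(x)+\mu(x+\eta\mathbf 1)$. For $\eta\le1$, this has norm at least $\frac14-\sqrt p\,(2\eta+\mu(2B+3))$. Choose $\eta$ and $\mu$ so that this is at least $\frac18$. If $\|w\|\ge\varrho$, then $\|\nabla\hat h(w)\|\ge\mu\varrho-C\operatorname{Lip}(h)$, which is at least $1$ for large $\varrho$. None of these choices depends on $d$ or $U$. ∎

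### B.4 The Hard Problem

Take $t_k$ and $v^k$ from Lemma 1, and put $t_0=\min_kt_k$. Let $P_k$ be the power of two with $t_k/2<P_kt_0\le t_k$. Set

$$S=\lceil\log_2(8nT)\rceil+1,\qquad B=\Big\lfloor\frac{2ST}{t_0}\Big\rfloor+1,\qquad\alpha^2=\frac{\Phi_*}{48\,\Gamma^2J'S},\qquad\beta=\frac{\Phi_*T}{16\,\Gamma t_0\Delta}.$$

With the functions of Lemma 3, define

$$F_j(w)=\frac{\alpha^2}\beta\Big(\hat h_0+\sum_{k=1}^nv^k_j\,\hat h_k\Big)\Big(\frac{\beta w}\alpha\Big). \tag{10}$$

Each $v^k$ has mean $1$, so $f(w)=\frac{\alpha^2}\beta\hat h(\beta w/\alpha)$. We verify Assumption 1.

**Gradient heterogeneity.** The vector in Assumption 1a equals $\alpha\theta_0\mathbf 1+\alpha\sum_{k\ge1}\theta_kv^k$, where $\theta_k$ is a directional derivative of $\hat h_k$. Lemma 3(a) gives $\sum_{k\ge1}|\theta_k|\le\Gamma$. Since $\alpha\Gamma\le\sqrt{\Phi_*}/2$, the second summand lies in $\mathcal A$ by Lemma 1. A closed convex set containing the line $\mathbb R\mathbf 1$ is invariant under translation along it, so the whole vector lies in $\mathcal A$.

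**Curvature heterogeneity.** The vector in Assumption 1b, divided by $\|w-w'\|$, equals $\beta\theta_0\mathbf 1+\beta\sum_{k\ge1}\theta_kv^k$. Here $|\theta_0|\le\Gamma$ and $\sum_{k\ge1}P_k|\theta_k|\le\Gamma$. We have

$$\beta\Gamma\le\frac L{16},\qquad\qquad\beta\le\frac{P_k}{2\Gamma}\cdot\frac{\Phi_*T}{4t_k\Delta}, \tag{11}$$

the first because $\Phi_*\le t_0\kappa$. By Lemma 1, the vector is a combination of elements of $\mathcal B$ with total absolute weight at most $\frac1{16}+\frac12$. So it lies in $\mathcal B$.

**Initial gap.** Since $B\le3ST/t_0$, Lemma 3(b) gives $f(0)-\inf f\le\alpha^2\Gamma BJ'/\beta\le\Delta$.

**Oracle.** At each query of client $j$, draw independent Bernoulli variables $\xi_1,\dots,\xi_n$ with means

$$p_{k,j}=\min\{1,\ \alpha^2\Gamma^2(v^k_j)^2/\sigma^2\}.$$

Here $p_{k,j}=0$ if $v^k_j=0$, and otherwise $p_{k,j}=1$ if $\sigma=0$. The oracle returns the gradient of (10) with each nonzero $v^k_j$ replaced by $v^k_j\xi_k/p_{k,j}$. This is unbiased.

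Its variance is at most $\sigma^2\Gamma^{-2}\sum_{k\ge1}\|\nabla\hat h_k\|^2$. Averaging Lemma 3(a) over random signs $\lambda_k$ shows that this is at most $\sigma^2$. Lemma 1 also gives

$$t_k\sum_{j\in V_{t_k}(k)}p_{k,j}\le1. \tag{12}$$

### B.5 Bounding the Progress of an Algorithm

Call $(r,k)$ a *pair* if $P_k$ divides $r$. The *frontier* of a finite set of pairs is the least $r$ for which some pair $(r,k)$ is missing from it.

We attach pairs to queries inductively. For the query of client $j$ in iteration $t$, let $\mathcal S(j,t)$ be the set of pairs produced by the queries whose answers it may use. If $r$ is the frontier of $\mathcal S(j,t)$, this query *produces* all pairs $(r,k)$ with $\xi_k=1$. These sets depend only on the Bernoulli variables. By the triangle inequality, if one query may use the answer of another, its set contains the set of that other query.

Fix $k$ and $t$. Consider the queries made by clients in $V_{t_k}(k)$ during iterations $t-t_k,\dots,t-1$. By (12), the probability that at least $S$ of them have $\xi_k=1$ is at most $1/S!\le1/(8nT)$. So, with probability at least $\frac78$, this happens for no $k$ and no $t\le T$. Fix such an outcome.

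Let $r(t)$ be the largest frontier of any query up to iteration $t$, with $r(t)=0$ for $t\le0$. Take a pair $(r,k)\in\mathcal S(k,t)$ with $r>r(t-t_k-1)$. It was produced in one of the previous $t_k$ iterations, and hence by a client in $V_{t_k}(k)$. Each query produces at most one pair with second entry $k$. There are thus fewer than $S$ such pairs, and

$$\text{frontier of }\mathcal S(k,t)\ \le\ r(t-t_k-1)+SP_k\ \le\ r(t-t_k-1)+St_k/t_0 .$$

Since $t_k\le T$, induction gives $r(t)\le S(t+T)/t_0$. In particular, $r(T)\le B-1$. Some $P_k$ equals $1$, so the set of all produced pairs has frontier at most $B$. We attach this set to the output.

### B.6 Obtaining the Final Result

For a set $\mathcal S$ with frontier $r\le B$, let $\operatorname{Hid}(\mathcal S)$ consist of all blocks after $r$, together with the coordinates $Z_k$ of block $r$ for every missing pair $(r,k)$. This set shrinks as $\mathcal S$ grows, and it contains $o_r$ and $o_B$.

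Consider a query with set $\mathcal S$, and let $\mathcal S'$ be $\mathcal S$ together with the pairs that the query produces. If a pair $(r,k)$ at the frontier of $\mathcal S$ is still missing from $\mathcal S'$, then $\xi_k=0$, so $h_k$ is absent from the sampled function. Lemma 3(d) therefore gives:

(†) *Where the coordinates in $\operatorname{Hid}(\mathcal S)$ are idle, the sampled combination of the $h_k$ does not depend on the coordinates in $\operatorname{Hid}(\mathcal S')$.*

Draw $U$ uniformly at random. Condition on the algorithm's randomness and on Bernoulli variables as in B.5. In an *ideal run*, answer each query after replacing the columns of $U$ in $\operatorname{Hid}(\mathcal S')$ by zero. By induction, each query point of the ideal run, and its output, is a function of the columns outside its own set $\operatorname{Hid}(\mathcal S)$.

Given those columns, each hidden column is uniform on the unit sphere of a subspace of dimension at least $d-pB$. The map $X$ applies $U^\top$ to a vector of norm at most $2\varrho$. By Chebyshev's inequality, a given hidden coordinate fails to be idle with probability at most

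$$\frac{4\varrho^2}{\eta^2(d-pB)}.$$

There are $pB$ coordinates and $nT+1$ points. For large $d$, all hidden coordinates at all these points are idle with probability at least $\frac78$.

On this event, (†) shows by induction that the real and ideal runs coincide. The coordinate $o_B$ at the output is then negative, and Lemma 3(c) gives $\|\nabla f(\hat w)\|\ge\alpha/8$. Overall this has probability at least $\frac34$. So for every algorithm there is a fixed $U$ with

$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\alpha^2\ge\frac{c\,\Phi_*}{m^4(J')^3S}\ge\frac{c\,\Phi_*}{\log^8(nT)} .$$

For the term $\kappa$, take all $P_k=1$, $B=T+1$, $\beta=L/(2\Gamma)$ and $\alpha^2=\beta\Delta/(\Gamma BJ')$. Give every client the function $\frac{\alpha^2}\beta\hat h(\beta w/\alpha)$, with exact gradients. Assumption 1 holds by Lemma 3. Declare the blocks $r\ge t$ hidden before iteration $t$, and the blocks $r>t$ hidden after it. Then (†) holds by the first part of Lemma 3(d). The same argument gives $\mathcal E\ge c\alpha^2\ge c\kappa/\log^7(nT)$.

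This completes the proof of Theorem 1. ∎

## C Proofs of the Corollaries

We write $\asymp$ for equality up to absolute constants, and $e_j$ for the $j$-th unit vector of $\mathbb R^n$.

### C.1 Mean-Square Assumptions

The assumptions of Corollaries 1 and 2 bound quantities of the form $\sum_i\|\sum_jD_{ij}\nabla F_j\|^2$, or the same for gradient differences, where $D\mathbf 1=0$. Normalize the bound to $1$. Projecting on a unit vector gives the scalar constraint $\|Dv\|\le1$. We define $\mathcal A$ or $\mathcal B$ by these scalar constraints, so the upper bound of Theorem 1 applies. (A bound of zero means $Dv=0$, and then the two forms agree.)

For the lower bound, we check that (10) satisfies the vector form too. By [18], for a positive semidefinite matrix $Y$ and vectors with $\|y_k\|\le1$,

$$\sum_{k,l}Y_{kl}\langle y_k,y_l\rangle\le\frac\pi2\max_{\lambda\in\{\pm1\}^n}\lambda^\top Y\lambda .$$

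For gradients, take $y_k=\frac12\sqrt{\Phi_*}\,Dv^k$, and let $Y$ be the Gram matrix of the $\nabla\hat h_k$. Lemma 3(a) gives the bound $\frac\pi2\cdot4\alpha^2\Gamma^2/\Phi_*\le1$.

For gradient differences, take $y_k=2\Gamma\beta\,Dv^k/P_k$, which has norm at most $1$ by (11). Let $Y$ be the Gram matrix of the difference quotients of the $P_k\nabla\hat h_k$. This gives the bound $\pi/8\le1$.

We also use the following fact. For $y,z\ge0$ and an integer $P\ge1$,

$$\kappa+\max_{1\le t\le P}\min\{t\kappa,\ y/t+z\}\asymp\kappa+\min\{P\kappa,\ \sqrt{\kappa y}+z\}. \tag{13}$$

The upper bound follows from $\min\{t\kappa,y/t\}\le\sqrt{\kappa y}$. For the lower bound, take $t=P$ and, if $y\ge\kappa$, also $t=\min\{P,\lfloor\sqrt{y/\kappa}\rfloor\}$. Because of the added $\kappa$, the range $t\le P$ may be replaced by $t<P$.

### C.2 Proof of Corollary 1

Here $\|b\|_{\mathcal B}=L\|b\|_1$. Let $j\in\mathcal V_i$ and $V=V_t(j)$. Let $z_V$ equal $N\epsilon^2+K\epsilon_{\rm loc}^2$, $N\epsilon^2$ or $0$, according as $V$ is $\{j\}$, $\mathcal V_i$ or all clients. We claim that

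$$\Phi_j(t)\asymp\min\Big\{t\kappa,\ \frac{\sigma^2}{t|V|}+z_V\Big\}. \tag{14}$$

For the upper bound, use (5), or take $u$ uniform on $V$ and $b=0$. In the latter case $\|a\|^2_{\mathcal A}\le2z_V$. Indeed, for $v\in\mathcal A$, a group mean is within $\sqrt N\epsilon$ of the overall mean, and an entry is within $\sqrt K\epsilon_{\rm loc}$ of its group mean.

For the lower bound, we may assume $\|b\|_1\le\frac14$ and $\sum_ka_k=0$. The noise term then follows as in (5).

- If $V\subseteq\mathcal V_i$, test $a$ against $\sqrt N\epsilon\,(\mathbf 1-\mathbf 1_{\mathcal V_i})\in\mathcal A$. This gives $\|a\|_{\mathcal A}\ge\sqrt N\epsilon\,(1-\frac1N-\frac14)\ge\sqrt N\epsilon/4$.
- If $V=\{j\}$, test also against $\sqrt K\epsilon_{\rm loc}(\mathbf 1_{\mathcal V_i}/K-e_j)\in\mathcal A$. We have $-a_j\ge1-\frac1n-\frac14$ and $\sum_{k\in\mathcal V_i}a_k\ge-(1-\frac1N)-\frac14$. This gives $\|a\|_{\mathcal A}\ge\sqrt K\epsilon_{\rm loc}/8$.

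So (14) holds. Its right side decreases as $V$ grows. The three ranges of $t$ can therefore be extended to $t<I$, $t<G$ and $t\le T$ without changing the maximum. Applying (13) to each range gives (3). The term $N\epsilon^2$ from the first range is absorbed by the second. ∎

### C.3 Proof of Corollary 2

Here $\mathcal A=\mathbb R^n$, so $a=0$. The set $\mathcal B$ consists of the vectors in $[-L,L]^n$ with empirical variance at most $\delta^2$. Put $\delta'=\min\{L,\sqrt n\,\delta\}$.

For $t<G$, the vector $u$ is supported on $\{j\}$. Testing against $\delta'(\mathbf 1-e_j)\in\mathcal B$ gives $\|b\|_{\mathcal B}\ge\delta'/2$. The choice $u=e_j$ gives $\|b\|_{\mathcal B}\le2\delta'$. Together with (5),

$$\Phi_j(t)\asymp t\delta'\Delta/T+\min\{t\kappa,\sigma^2/t\}.$$

For $t\ge G$, (5) and the choice $u=\mathbf 1/n$ give $\Phi_j(t)\asymp\min\{t\kappa,\sigma^2/(nt)\}$. Extend this range to all $t\le T$ as in C.2, and apply (13). ∎

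### C.4 Proof of Corollary 3

Take $\mathcal A=\mathbb R^n$ and $\mathcal B=\{(\langle\mathcal D_j,g\rangle)_j:\|g\|_\infty\le L\}$. The problems considered satisfy Assumption 1, and $\|b\|_{\mathcal B}=L\|\sum_jb_j\mathcal D_j\|_1$. For $\sigma=0$ this gives

$$\Phi_j(t)=t\kappa\operatorname{dist}(V_t(j)).$$

The function $\operatorname{dist}$ is at most $1$, decreases as its argument grows, and vanishes on the set of all clients. Hence $\Phi$ has the order of the right side of (4).

It remains to check that (10) comes from $L$-smooth losses. By Lemma 1, $v^k_j=\langle\mathcal D_j,g^k\rangle$ for some $g^k$ with $\frac{\Phi_*T}{4t_k\Delta}\|g^k\|_\infty\le L$. Define $\ell_y$ by (10) with $g^k_y$ in place of $v^k_j$. Then $F_j=\sum_y\mathcal D_j(y)\ell_y$, and each $\ell_y$ is $L$-smooth by (11) and Lemma 3(a). The hard problem for $\kappa$ uses the same loss for every label. This proves (4).

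Finally, $\operatorname{dist}(\mathcal V_1)$ is at most the fraction of clients whose distribution lies outside the span of $\{\mathcal D_j:j\in\mathcal V_1\}$. Among any $K+1$ vectors in $\mathbb R^M$, at most $M$ lie outside the span of the others. By exchangeability, a random non-member of a random group lies outside that group's span with probability at most $M/(K+1)$. ∎
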